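# Coresets for Clustering from Comparisons: Five Rounds Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rank-Measure (RM) model, a clustering algorithm sees its input through noisy comparisons of distances and a few exact distance queries. Carmel and Krauthgamer recently showed that near-linearly many comparisons suffice to construct an $\epsilon$-coreset for Euclidean $(k,z)$-clustering. We determine how far such a construction can be parallelized, counting queries rather than running time.

Fix $z$ and $\epsilon\le1/2$, let the dimension be unrestricted, and allow a sufficiently large $\mathrm{poly}(k,\log n)$ budget for the coreset size and the distance queries. Then five rounds are necessary and sufficient to use only $n\cdot\mathrm{poly}(k,\log n)$ comparisons for all $k$. When $\omega(\log\log n)\le k\le o(\log n/\log\log n)$, the optimal numbers of comparisons in one to four rounds are $n^4$, $n^2$, $n^{18/13}$ and $n^{18/17}$, up to $n^{o(1)}$ factors. For fixed $k\ge9$ and a polylogarithmic budget whose degree may depend on $k$, they are instead $n^3$, $n^{9/5}$, $n^{9/7}$ and $n$, up to polylogarithmic factors. The lower bounds hold for randomized algorithms with a noiseless oracle.

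## 1 Introduction

Center-based clustering is a standard way to summarize a large dataset. In Euclidean $(k,z)$-*clustering*, the input is a set $P\subset\mathbb R^d$ of $n$ points, and a set $C\subset\mathbb R^d$ of at most $k$ centers has cost
$$\mathrm{cost}_z(C,P):=\sum_{p\in P}\mathrm{dist}(p,C)^z.$$
An $\epsilon$-*coreset* is a weighted subset $S\subseteq P$ whose weighted cost lies in $(1\pm\epsilon)\,\mathrm{cost}_z(C,P)$ for every such $C$.

When similarity comes from human annotators or an expensive model, distances are easier to compare than to measure. The *RM-model* [Addanki et al., 2021, Galhotra et al., 2024] captures this with two oracles. A quadruplet oracle reports which of two pairs is closer, with persistent random errors. A distance oracle is exact but must be used sparingly. For error rate below $1/4$, Carmel and Krauthgamer [2026] construct a coreset of the classical size using $O(nk\,\mathrm{polylog}\,n)$ comparisons and $\mathrm{poly}(k/\epsilon,\log n)$ distance queries.

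Comparisons on this scale are issued in batches, and each batch incurs a delay. The construction of Carmel and Krauthgamer needs many batches. Its first step alone, the algorithm of Raychaudhury et al. [2026], has logarithmically many sequential phases. We ask how much of this adaptivity can be removed, and at what price.

### 1.1 Our contribution

A *round* is one batch of comparisons followed by one batch of distance queries. Each batch may depend on all earlier answers. Throughout, $z\ge1$ and the error rate $\varphi<1/2$ are constants, $\epsilon\in(0,1/2]$, and $n$ is sufficiently large.

**Theorem 1.1 (Main result).** *There is a five-round algorithm that, with probability at least $1-1/n$, constructs an $\epsilon$-coreset of size $\epsilon^{-2}k\min(\epsilon^{-z},k)\,\mathrm{polylog}(k/\epsilon)$. It makes*
$$O(nk\log^3n)+n^{16/17}\,\mathrm{poly}(k/\epsilon,\log n)$$
*comparisons and $\mathrm{poly}(k/\epsilon,\log n)$ distance queries.*

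*No four-round algorithm with success probability $2/3$ achieves, for all $k$ and $d$, both $n\cdot\mathrm{poly}(k,\log n)$ comparisons and $\mathrm{poly}(k,\log n)$ size and distance queries. This holds even for $\epsilon=1/2$ and $\varphi=0$.*

With fewer rounds, the complexity is governed by two sequences of exponents.

| Rounds $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\alpha_r$ | $3$ | $9/5$ | $9/7$ | $1$ |
| $\beta_r$ | $4$ | $2$ | $18/13$ | $18/17$ |

**Theorem 1.2 (Lower bounds).** *Let $1\le m\le n^{1/250}$ and $\varphi=0$. Suppose an $r$-round randomized algorithm makes at most $m$ distance queries and outputs at most $m$ points. Suppose that for every $n$-point input in $\mathbb R^{n-1}$, its output is a $1/2$-coreset with probability at least $2/3$. Then its worst-case number of comparisons is*

- *(a) $\Omega(n^{\alpha_r}/m^2)$, if $r\le3$ and $k\ge9$;*
- *(b) $\Omega(n^{\beta_r}/m^8)$, if $r\le4$ and $k\ge2\log_2m+18$.*

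**Theorem 1.3 (Upper bounds).** *Without distance queries, and with probability at least $1-1/n$, one can construct an $\epsilon$-coreset*

- *(a) of size $\epsilon^{-4}(k\log n)^{O(k)}$, using $r\le4$ rounds and $n^{\alpha_r}(k\log n)^{O(k)}$ comparisons;*
- *(b) of size $O(k^2\epsilon^{-4}\log^8n)$, using $r\le4$ rounds and $n^{\beta_r}(k\log n)^{O(k)}$ comparisons;*
- *(c) of size $O(k^2\epsilon^{-4}\log^8n)$, using five rounds and the number of comparisons in Theorem 1.1.*

For fixed $\epsilon$, the exponents $\alpha_r$ are therefore optimal for each fixed $k\ge9$ and a sufficiently large polylogarithmic budget $m$. (For $r=4$, locating a single outlier already takes $\Omega(n)$ queries.) The exponents $\beta_r$ are optimal for a sufficiently large $\mathrm{poly}(k,\log n)$ budget when $\omega(\log\log n)\le k\le o(\log n/\log\log n)$. For larger $k$, we do not claim that they are attained.

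Our algorithms sort by exhaustive search, and we make no claim about running time. The polynomial bounding the distance queries in Theorem 1.1 also has higher degree than that of Carmel and Krauthgamer.

### 1.2 Technical overview

The hard instance is a chain of clusters of decreasing size, and a coreset must contain a point of the last one. Along the chain, the gaps between clusters shrink while the diameters *grow*. The distances inside any tail of the chain thus occupy an interval that contains no other distance. As a result, a comparison says something about the inside of a tail only if all its points lie in that tail, and it has at least three points.

An algorithm can still run ahead on a small sample, and then use the deep points it finds to test the others. We therefore track progress on samples of all sizes at once. With $n^\beta$ comparisons, a sample of $n^x$ points can be thinned in $i$ rounds by a factor of about $n^{(2i+1)\beta/6-x/2}$, and no more. Our algorithm and our lower bound obey this same formula, which gives $\alpha_r$.

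For $\beta_r$, we replace the last cluster by a tree with a hidden path. Only comparisons of four points of the tree reveal anything about the path, which makes the last round more expensive.

On the algorithmic side, we reduce coreset construction to finding an isolated point in each of many random groups. The reduction is non-adaptive, so it costs no rounds.

### 1.3 Related work

Earlier work on clustering with quadruplet oracles [Addanki et al., 2021, Galhotra et al., 2024, Raychaudhury et al., 2025, 2026, Carmel and Krauthgamer, 2026] bounds the total number of queries. We know of no earlier trade-off between rounds and comparisons for coresets in this model.

Such trade-offs are classical for selection [Valiant, 1975, Reischuk, 1985]. There, three rounds suffice for near-linearly many noiseless comparisons [Braverman et al., 2016]. Closest to our question is learning a partition from same-cluster queries. Black et al. [2025] determined the deterministic trade-off, and Chakrabarty et al. [2026] gave near-optimal randomized algorithms with constantly many rounds. A same-cluster query decides membership using two points, which is the ability our hard instance removes.

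We borrow several ideas. Burkhardt et al. [2024] introduced the tree with a hidden path, and the farthest-first traversal that expands every cell, which we adapt to noise. Sampling and discarding covered points appears in Ene et al. [2011], and majority votes against reference points in Raychaudhury et al. [2026]. Varadarajan and Xiao [2012] bound sensitivities through the maximum-distance objective. Keeping the important elements and halving the rest is familiar from graph sparsification [Koutis, 2014].

## 2 Preliminaries

An *edge* is a pair of distinct input points. Let $\prec$ order the edges by length, with ties broken by a fixed enumeration. The oracle answers whether one edge is at most as long as another. Presenting the two edges in enumeration order makes this a query about $\prec$. Each answer is wrong with probability at most $\varphi$, independently of the others, and repeating a query gives the same answer. We regard all answers as drawn in advance.

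"With high probability" (w.h.p.) means probability $1-n^{-c}$, where enlarging our constants makes $c$ as large as needed. In the upper bounds we assume $k<n$ and $\epsilon\ge1/n$, since otherwise we may output $P$.

The next lemma is essentially due to Braverman and Mossel [2008]; see Geissmann et al. [2025] for fast algorithms. We include a proof that allows unequal error probabilities. All lemmas are proved in Appendix A.

**Lemma 2.1 (Approximate sorting).** *There is an integer $D=\Theta(\log n)$ with the following property. From all comparisons within a fixed edge set $E$, one can compute an ordering in which, w.h.p., every edge is within $D$ positions of its rank in $E$.*

Such an ordering has two immediate properties.

- **(S1)** An edge placed at least $2D$ positions before another precedes it in $\prec$.
- **(S2)** Given $\rho$, call an edge *short* if its length is at most $\rho$, and let $R$ count the short edges. All edges in positions at most $R-D$ are short. For $j\ge0$, at most $j+D$ short edges lie after position $R-j$.

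We use two further results.

**Theorem 2.2 (Narayanan and Nelson, 2019).** *For every $n$-point $P\subset\mathbb R^d$ and $\epsilon'\in(0,1)$, there is a map $f:\mathbb R^d\to\mathbb R^{d'}$ with $d'=O(\epsilon'^{-2}\log n)$ such that $\|p-c\|\le\|f(p)-f(c)\|\le(1+\epsilon')\|p-c\|$ for all $p\in P$ and $c\in\mathbb R^d$.*

**Theorem 2.3 (Cohen-Addad et al., 2021, 2022).** *Every finite weighted subset of $\mathbb R^d$ has an $\epsilon$-coreset of size $\epsilon^{-2}k\min(\epsilon^{-z},k)\,\mathrm{polylog}(k/\epsilon)$.*

Finally, given an exponent $\beta\ge1$, define
$$y_0(x):=0,\qquad y_i(x):=\frac{(2i+1)\beta}{6}-\frac x2\quad(i\ge1),\qquad g_i(x):=x-y_i(x).$$
Each $g_i$ is increasing. For $x\le1$ we have $0\le y_{i-1}(x)\le y_i(x)$. Substitution gives, for all $i\ge1$,
$$2g_{i-1}(y_i(x))+g_{i-1}(x)=\beta.\tag{1}$$
Moreover, $g_r(1)=0$ when $\beta=\alpha_r$, and $g_{r-1}(1)=\beta/4$ when $\beta=\beta_r$.

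## 3 Algorithm description

Let $J:=\lceil3\log_2n\rceil$ and $1/\theta:=C_0k\epsilon^{-4}\log^4n$, for a large constant $C_0$.

**Step 1: Random groups.** Set $X_0:=P$. For $j<J$, obtain $X_{j+1}$ by keeping each point of $X_j$ independently with probability $1/2$. Split each $X_j$ into $B:=\lceil4^{z+1}/\theta\rceil$ groups, assigning points independently and uniformly. Repeat the splitting $\Theta(\log n)$ times.

**Step 2: Filtering.** A point $p$ is *isolated* in its group $X$ if, for some $\rho\ge0$, the set $X\setminus\{p\}$ splits into at most $k$ parts of diameter at most $\rho$, and all its points are farther than $\rho$ from $p$. On all groups in parallel, run a filter from Section 4.2. It returns a small subset that is likely to contain any isolated point. Let $T_j$ be the union of the subsets returned for the groups of $X_j$. Only this step makes comparisons.

**Step 3: Weights.** Let $S:=\bigcup_{j<J}T_j$. Give $p\in S$ weight $2^j$, where $j$ is the least index with $p\in T_j$. This is the output for Theorem 1.3.

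**Step 4: Compression.** For Theorem 1.1, query all distances within $S$ in the last round, reconstruct an isometric copy of $S$, and apply Theorem 2.3.

## 4 Analysis

### 4.1 Step 1: Random groups

Call $p$ *$j$-heavy* if $2^j\,\mathrm{dist}(p,C)^z>\theta\,\mathrm{cost}_z(C,P)$ for some set $C$ of at most $k$ centers.

**Lemma 4.1.** *W.h.p., the sets $X_j$ have the following property. For every $j$ and every $j$-heavy $p\in X_j$, a random split of $X_j$ leaves $p$ isolated with probability at least $1/2$.*

### 4.2 Step 2: Filtering

Fix a nonempty group $X$, and let $N:=|X|$. A *test* is a pair $(a,V)$ with $a\in X$, $V\subseteq X\setminus\{a\}$ and $|V|=D$. A point $p\ne a$ is *inside* the test if $\{a,p\}\prec\{a,v\}$ for all $v\in V$. It is *outside* if the reverse holds for all $v\in V$.

A point $p\notin V\cup\{a\}$ *passes* if most of these $D$ comparisons report $\{a,p\}$ first, and *fails* otherwise. Suppose the test was chosen independently of these answers. By Hoeffding's inequality, w.h.p. an inside point passes and an outside point fails.

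**Lemma 4.2 (Learning tests).** *There are $H_3=(k\log n)^{O(k)}$ and $H_4=O(k\log n)$ such that the following holds for $t\in\{3,4\}$ and any fixed $A\subseteq X$. From all comparisons within $A$ that involve at most $t$ points, one can compute at most $H_t$ tests made of points of $A$. W.h.p.,*

- *(i) all but $12H_tD$ points of $A$ are inside some test;*
- *(ii) whenever $A$ splits into at most $k$ parts of diameter at most $\rho$, every test $(a,V)$ has $\mathrm{dist}(a,v)\le\rho$ for all $v\in V$.*

Set $K_t:=C_1H_tD$ for a large constant $C_1$. Thus $K_3=(k\log n)^{O(k)}$ and $K_4=O(k\log^2n)$.

A *sample of reach $x\in[0,1]$* contains each point of $X$ independently with probability $N^{x-1}/64$. For $0\le y\le x\le1$, an *$(i,x,y)$-filter with parameter $K$* is an $i$-round procedure that draws at most $2^i-1$ samples and computes a list of tests. Its *residue* $U$ consists of the points of $X$ that lie in none of its samples and fail all its tests.

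The filter need not compute all of $U$. It receives a set $Y$ and returns $Y\cap U$. Here $Y$ is an independent sample of reach $x$, and $Y=X$ is also allowed when $x=1$. We require three properties.

- **(F1)** The tests and $U$ are determined by the filter's own samples and by the answers to comparisons involving a point of those samples.
- **(F2)** W.h.p., $|U|\le KN^{1-y}$ and $|Y\cap U|\le KN^{x-y}$.
- **(F3)** W.h.p., $U$ contains every isolated point that lies in none of the filter's samples.

Doing nothing is an $(i,x,0)$-filter. We build all other filters, with $i\le5$, by two operations.

*Composition.* Let $y\le x$. Take an $(i-1,x,y')$-filter $F'$ and an $(i-1,y,y'')$-filter $F''$, with independent samples and with residues $U'$ and $U''$. Draw a new sample $Y''$ of reach $y$. Run $F'$ on $Y$ and $F''$ on $Y''$ in parallel, obtaining $Z:=Y\cap U'$ and $A:=Y''\cap U''$. In round $i$, ask

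1. all comparisons within $A$ that involve at most $t$ points;
2. all comparisons of $\{a,p\}$ with $\{a,v\}$, for $a,v\in A$ and $p\in Z\setminus A$;
3. the comparisons that evaluate the tests of $F''$ on $Z$.

Then apply Lemma 4.2 to $A$. The new filter owns the samples and tests of $F'$ and $F''$, together with $Y''$ and the new tests.

*Sweep.* Run an $(i-1,y,y)$-filter, and evaluate its tests on all of $X$ in round $i$. The residue is unchanged, so this is an $(i,1,y)$-filter.

**Lemma 4.3.** *Composition yields an $(i,x,y)$-filter with parameter $K_t$. If $K$ is the largest parameter used in its construction, its last round makes*
$$O\big(K^4\,(N^{t(y-y'')}+N^{2(y-y'')+x-y'})\big)$$
*comparisons. The last round of a sweep makes $O(KN)$ comparisons.*

**Lemma 4.4 (Schedules).** *There are $(r,1,1)$-filters with*

- *(a) $r\le4$, parameter $K_3$, and $N^{\alpha_r}(k\log n)^{O(k)}$ comparisons;*
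- *(b) $r\le4$, parameter $K_4$, and $N^{\beta_r}(k\log n)^{O(k)}$ comparisons;*
- *(c) $r=5$, parameter $K_4$, and $O(K_4N+K_4^4N^{16/17})$ comparisons.*

These query bounds hold w.h.p. The algorithm aborts if it would exceed its overall budget.

### 4.3 Step 3: Weights

**Lemma 4.5.** *If Step 2 uses a filter from Lemma 4.4 with $Y=X$, then $S$ is an $\epsilon$-coreset with probability $1-O(n^{-2})$.*

### 4.4 Algorithm correctness

*Proof of Theorem 1.3.* Correctness is Lemma 4.5. There are $O(B\log^2n)=O(k\epsilon^{-4}\log^6n)$ groups. By (F2), each returns at most $K_3$ points in (a), and at most $K_4$ points in (b) and (c). This gives the size bounds.

For $\beta\ge1$, the sum of $N^\beta$ over all groups is $O(n^\beta\log^2n)$, which proves (a) and (b). For (c), Hoeffding's inequality gives $\sum_j|X_j|\le3n$ w.h.p. The terms $K_4N$ therefore sum to $O(nk\log^3n)$, and the remaining terms sum to $n^{16/17}\mathrm{poly}(k/\epsilon,\log n)$. ∎

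*Proof of Theorem 1.1.* Apply Theorem 1.3(c) and then Step 4, both with accuracy $\epsilon/3$. An isometry between subsets of $\mathbb R^d$ extends to $\mathbb R^d$, so a coreset of the copy gives a coreset of $S$. The combined error is at most $\epsilon$.

For the converse, suppose the size and the distance queries are bounded by $m=(k\log n)^a$. For $k=\lceil C_a\log\log n\rceil$ with $C_a$ large, we have $k\ge2\log_2m+18$. Theorem 1.2(b) then forces $n^{18/17-o(1)}$ comparisons. ∎

## 5 Lower bounds

### 5.1 The hard instance

Let $\eta:=1/(4n)$.

**Lemma 5.1.** *Suppose $P$ consists of at most $k$ nonempty clusters of diameter at most $\eta$, at mutual distances at least $1$. Then every $1/2$-coreset meets every cluster.*

Fix *thresholds* $1=\tau_0>\tau_1>\dots>\tau_L>0$ and lengths
$$0<\delta_0<\dots<\delta_L\le\eta,\qquad 1<\Delta_{L-1}<\dots<\Delta_0.$$
Each point $p$ draws $u(p)$ independently and uniformly from $(0,1]$. Its *level* is the largest $j$ with $u(p)\le\tau_j$. Two points of level $j$ are at distance $\delta_j$. Points of levels $j<j'$ are at distance $\Delta_j$. The two longest sides of every triangle are equal, so this is an ultrametric. Every $n$-point ultrametric embeds isometrically in $\mathbb R^{n-1}$ [Lemin, 1985].

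Consider a comparison of two distinct edges. It involves three or four points; let $j$ be their lowest level, and suppose $j<L$. An edge with two endpoints in level $j$ has length $\delta_j$. An edge with one has length $\Delta_j$, and an edge with none has length strictly between these. So the answer is determined by which points lie in level $j$.

This remains true if we replace the distances inside level $L$ by any fixed ultrametric with values in $(\delta_{L-1},\Delta_{L-1})$. Section 5.2 applies to these instances too.

### 5.2 Progress in each round

By fixing its random bits, we may assume the algorithm is deterministic. We also give it extra information, which determines all its answers. A comparison with lowest level $j$ *exposes* $u(p)$ for its points of level $j$, and reveals $u(p)\le\tau_{j+1}$ for its other points. A distance query exposes both endpoints.

Let $b(p)$ be the least upper bound on $u(p)$ revealed so far, so that $b(p)=u(p)$ for exposed points. Let $b_i(p)$ be its value after round $i$, with $b_0(p)=1$.

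The vectors $u$ consistent with a history form a product set. Given the history, the unexposed values are thus independent and uniform on $(0,b(p)]$. Hence, independently for all points,
$$\Pr[u(p)\le\sigma\mid\text{history}]\le\sigma/b(p).\tag{2}$$

**Lemma 5.2 (Progress).** *Let $s\in\{0,1,2,3\}$ and $\beta\ge1$. If $s\ge1$, assume $0\le g_s(1)\le\beta/4$. There is a set of at most seven numbers in $[n^{-y_s(1)},1]$, depending only on $n,s,\beta$, such that the following holds whenever they are all thresholds.*

*Let $c>0$, and suppose an algorithm makes at most $cn^\beta$ comparisons and at most $c\min(n^{1/24},n^{g_s(1)})$ distance queries. Then for every $M\ge1$,*
$$\Pr\big[\text{some }p\text{ has }u(p)\le M/n\text{ and }b_s(p)<n^{-y_s(1)}\big]\le66cM.$$

### 5.3 Proof of Theorem 1.2

*Part (a).* Let $c:=10^{-4}$. Define $\gamma$ by $n^\gamma=m/c$, and set $\beta:=(9-6\gamma)/(2r+1)$. Then $g_r(1)=\gamma$. For large $n$ we have $\beta>1$, $\gamma\le\beta/4$ and $m\le cn^{1/24}$.

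Suppose the algorithm makes at most $cn^\beta$ comparisons. Use the thresholds of Lemma 5.2 with $s=r$, followed by $\tau_L:=4/n$. There are at most nine levels. By Lemma 5.1, the algorithm can succeed only in one of three cases.

- Level $L$ is empty. This has probability at most $e^{-4}$.
- Some point of level $L$ has $b_r(p)<n^{-y_r(1)}=m/(cn)$. By Lemma 5.2, this has probability at most $264c$.
- Some output point with $b_r(p)\ge m/(cn)$ lies in level $L$. By (2), this has probability at most $4c$.

These sum to less than $2/3$. Hence more than $cn^\beta=\Omega(n^{\alpha_r}/m^2)$ comparisons are needed.

*Part (b).* Let $h$ be the least integer with $2^h\ge100m(m+1)$. Set $M:=4\cdot2^h$, $c:=10^{-4}M^{-4}$ and $\beta:=\beta_r$, so that $g_{r-1}(1)=\beta/4$. Since $M=O(m^2)$ and $m\le n^{1/250}$, for large $n$ we have $m\le cn^{1/24}$ and $M<n^{1/4}$.

Suppose the algorithm makes at most $cn^\beta$ comparisons. Use the thresholds of Lemma 5.2 with $s=r-1$, followed by $\tau_L:=M/n$.

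We refine level $L$ using the tree of Burkhardt et al. [2024]. Give each point an independent uniform *address* in $\{0,1\}^h$, and draw an independent uniform $\omega\in\{0,1\}^h$. Fix lengths
$$\delta_{L-1}<\delta'_h<\dots<\delta'_0\le\eta,\qquad1<\Delta'_{h-1}<\dots<\Delta'_0<\Delta_{L-1}.$$
Consider two points of level $L$ whose addresses have longest common prefix $w$, of length $j$. Their distance is $\Delta'_j$ if $w$ is a proper prefix of $\omega$, and $\delta'_j$ otherwise.

These lengths strictly decrease along each root-to-leaf path of the address tree. So the instance is again an ultrametric. Also, the answer to a three-point comparison inside level $L$ does not depend on $\omega$, because both prefixes lie on the path of the shared point.

The clusters are the levels below $L$, the $h$ subtrees that branch off the path to $\omega$, and the leaf $\omega$. There are at most $h+9\le k$ of them. The last is nonempty with probability at least $1-e^{-4}$. In that case, Lemma 5.1 requires an output point with address $\omega$.

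Fix the addresses, and consider a *reference run* in which $\omega$ is replaced by $0^h$. Let $\mathcal G$ be the event that, in this run,

1. every point of level $L$ has $b_{r-1}(p)\ge n^{\beta/4-1}$, and
2. no four-point comparison of round $r$ lies inside level $L$.

By Lemma 5.2, the first condition fails with probability at most $66cM$. By (2), the probability that the first holds and the second fails is at most $cn^\beta(Mn^{-\beta/4})^4=10^{-4}$. Thus $\Pr[\mathcal G]\ge0.99$, and $\mathcal G$ does not depend on $\omega$.

On $\mathcal G$, no point of level $L$ is exposed before round $r$, so no earlier query lies inside level $L$. The comparisons of round $r$ do not depend on $\omega$ either. Hence, for every $\omega$, the real run agrees with the reference run up to and including its choice of the last batch of distance queries.

The answers to that batch depend on $\omega$ only through which of at most $m$ fixed strings are prefixes of $\omega$. This is determined by the longest such string, if any, so there are at most $m+1$ outcomes. Over all $\omega$, at most $m(m+1)$ points can therefore be output. The probability that one of them has address $\omega$ is at most $1/100$.

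The success probability is thus at most $e^{-4}+0.02<2/3$. Hence more than $cn^\beta=\Omega(n^{\beta_r}/m^8)$ comparisons are needed. ∎

The proof uses only that the output meets every cluster, and $\eta$ can be made arbitrarily small. Both bounds therefore also hold for approximating $(k,z)$-clustering within any prescribed factor, using up to $m$ input points as centers.

## A Deferred Proofs

### A.1 Proof from Section 2

*Proof of Lemma 2.1.* Let $\gamma:=(1/2-\varphi)/2$, let $q:=\lceil C\log n\rceil$ for a large constant $C$, and let $D:=\lceil q/\gamma\rceil$. Call an ordering *consistent* if it satisfies two conditions.

1. For any two sets of $q$ edges, one wholly before the other, more than half of the comparisons between them agree with the ordering.
2. For every edge $e$ and every block of $\ell\ge D$ edges immediately before or after it, at least $(1/2+\gamma)\ell$ comparisons of $e$ with the block agree with the ordering.

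By Hoeffding's inequality, the true order is consistent except with probability $n^{4q}e^{-2\gamma^2q^2}+2n^4e^{-2\gamma^2D}$. Assume it is, and output any consistent ordering $\pi$.

Prefixes of equal length in the two orders have symmetric difference smaller than $2q$. Otherwise the two orders would place two $q$-sets in opposite orders, contradicting condition 1.

Suppose $e$ has rank $i$ and position $i+\ell$ with $\ell\ge D$; the other direction is symmetric. Let $I$ and $I'$ be the edges other than $e$ whose rank, respectively position, lies in $[i,i+\ell]$. The prefix bound gives $|I\triangle I'|<4q$, so $|I\cup I'|<\ell+2q$. By condition 2, at least $(1/2+\gamma)\ell$ edges of $I$ are reported after $e$, and at least that many edges of $I'$ are reported before $e$. Thus $(1+2\gamma)\ell<\ell+2q$, contradicting $\ell\ge D$. ∎

### A.2 Proof from Section 4.1

*Proof of Lemma 4.1.* For each $j$-heavy $p\in P$, fix a witness $C$ and let $\lambda:=\mathrm{dist}(p,C)>0$. Call $p'\ne p$ a *rival* if $\mathrm{dist}(p',C)>\lambda/4$. There are at most $4^z2^j/\theta$ rivals. By a Chernoff bound, w.h.p. at most $2\cdot4^z/\theta\le B/2$ of them lie in $X_j$.

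The group of $p$ then contains no rival with probability at least $1/2$. In that case its other points lie within $\lambda/4$ of $C$. They form at most $k$ parts of diameter at most $\lambda/2$, and are at distance at least $3\lambda/4$ from $p$. ∎

### A.3 Proofs from Section 4.2

*Proof of Lemma 4.2.* We may assume that $A$ is nonempty and that every use of Lemma 2.1 succeeds.

*Case $t=4$.* Sort all edges within $A$, and set $A':=A$. While $|A'|\ge12kD$, let $\ell:=\lceil|A'|/k\rceil-1-2D$ and do the following.

1. For each point of $A'$, list its edges within $A'$ by position. Choose the point $a$ whose $\ell$-th edge is earliest.
2. Output $(a,V)$, where $V$ consists of the other endpoints of edges $\ell-D+1,\dots,\ell$ in the list of $a$.
3. Delete from $A'$ the other endpoints of the first $\ell-3D$ edges in that list.

By (S1), the deleted points are inside the test. Since $\ell-3D\ge|A'|/(2k)$, there are $O(k\log n)$ iterations. This proves (i).

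For (ii), some part contains at least $\lceil|A'|/k\rceil$ points of $A'$. Any of these points has at least $\ell+2D$ short edges within $A'$. By (S2), at least $\ell$ of them lie in positions at most $R-D$. The first $\ell$ edges of the chosen point therefore lie in those positions too, and are short.

*Case $t=3$.* For each point of $A$, sort its incident edges within $A$. This gives each point its own ordering of the others. Maintain a set $W$, initially a single point, and give each point outside $W$ a *parent* in $W$. The *cell* of $w\in W$ lists its children in the ordering of $w$. Let $\ell:=(4k+2)D+1$, and repeat the following $k$ times.

1. Move the last $\ell$ points of every cell into $W$, or the whole cell if it is smaller.
2. Each $p\notin W$ finds the first point of $W$ in its own ordering. It adopts this point as its parent if the point is at least $2D$ positions before the current parent.

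At the end $|W|\le H_3:=(\ell+1)^k$. For each $w$ whose cell has more than $3D$ points, output $(w,V)$, where $V$ is the last $D$ points of the cell. By (S1), all but the last $3D$ points of the cell are inside this test. At most $(3D+1)H_3$ points are inside no test, which proves (i).

For (ii), call $p\notin W$ *far* if its parent is farther than $\rho$. By (S1), adoption never makes a point far. Call a part *saturated* if more than $4D$ of its points are in $W$.

After step 2, no point $p$ of a saturated part is far. To see this, apply (S2) to the ordering of $p$. The first point of $W$ has position at most $R-3D$, so it is within distance $\rho$. A parent farther than $\rho$ has position greater than $R-D$, so it is replaced. Initially no part is saturated, so every iteration begins with all far points in unsaturated parts.

Suppose a far point remains outside $W$ after step 1. Then $\ell$ later points of its cell were moved. By (S1), at least $\ell-2D=4kD+1$ of them were also far. Hence some previously unsaturated part becomes saturated. Each iteration thus either removes all far points or saturates a new part. After $k$ iterations no far point remains, which proves (ii). ∎

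*Proof of Lemma 4.3.* The new filter has at most $2(2^{i-1}-1)+1=2^i-1$ samples. Its queries determine $Y\cap U$, and (F1) holds by construction.

Condition on the samples of $F''$ and on all comparisons involving their points. By (F1), this fixes $U''$. The set $U''$ is disjoint from those samples, so the comparisons within $U''$ keep their original distribution, as does $Y''$. After conditioning on $Y''$, Lemma 4.2 therefore applies to $A$.

The new tests depend only on comparisons within $A$. These differ from the comparisons that evaluate the tests on a point of $U''\setminus A$. So w.h.p. each such point passes the new tests it is inside, and fails those it is outside.

For (F3), an isolated point $p$ that lies in no sample belongs to $U'\cap U''$ w.h.p. Since $A\subseteq X\setminus\{p\}$, Lemma 4.2(ii) shows that $p$ is outside every new test. Hence $p\in U$.

For (F2), the inside of a test $(a,V)$ is determined by $a$ and the $\prec$-first edge from $a$ to $V$. Thus the set of points of $U''$ that are inside no new test belongs to a family of at most $n^{2H_t+1}$ sets, which does not depend on $Y''$.

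A member of this family with more than $K_tN^{1-y}$ points contains at least $K_t/128$ points of $Y''$, except with probability $e^{-K_t/512}$. For large $C_1$, this holds w.h.p. for all such members, and $K_t/128>12H_tD$. By Lemma 4.2(i), the member that actually arises has at most $K_tN^{1-y}$ points. It contains $U$, which proves the first bound of (F2). The second follows from a Chernoff bound, since $Y$ is independent of $U$.

The three types of queries number $O(|A|^t)$, $O(|A|^2|Z|)$ and $O(K|Z|)$. For the last, a filter with $i\le5$ uses Lemma 4.2 at most $31$ times, so its tests cost $O(K)$ comparisons per point. This also bounds a sweep. Substituting $|A|\le KN^{y-y''}$ and $|Z|\le KN^{x-y'}$ completes the proof. ∎

*Proof of Lemma 4.4.* Fix $\beta\ge1$ and use $t=3$. By induction on $i$, we construct an $(i,x,\min\{x,y_i(x)\})$-filter for every $x\in[0,1]$, with all exponents in Lemma 4.3 at most $\beta$. The case $i=0$ is trivial.

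For $i\ge1$, let $y:=\min\{x,y_i(x)\}$, and compose the $(i-1)$-round filters for reaches $x$ and $y$. Writing $g^+:=\max(g_{i-1},0)$, the two exponents are
$$3g^+(y)\le2g^+(y)+g^+(x).$$
If $g^+(y)>0$, the right side is at most $\beta$ by (1) and monotonicity. Otherwise it is $g^+(x)\le x\le\beta$. This completes the induction.

For (a), take $\beta=\alpha_r$, so that $y_r(1)=1$. For (b), take $\beta=\beta_r$, which gives an $(r-1,1,1-\beta/4)$-filter. Compose two copies of it with $t=4$ and $x=y=1$. The exponents are $\beta$ and $3\beta/4$, and the resulting parameter is $K_4$.

For (c), use $t=4$ throughout and follow the table. Its values of $x$ and $y$, and its exponents, are in units of $1/17$.

| Filter $(i,x,y)$ | $F'$ | $F''$ | Exponents |
|---|---|---|---|
| $(1,x,4)$ for $x\in\{4,7,8\}$ | $(0,x,0)$ | $(0,4,0)$ | $16,\ 8+x$ |
| $(2,8,8)$ | $(1,8,4)$ | $(1,8,4)$ | $16,\ 12$ |
| $(2,10,7)$ | $(1,10,0)$ | $(1,7,4)$ | $12,\ 16$ |
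| $(2,13,4)$ | $(1,13,0)$ | $(1,4,4)$ | $0,\ 13$ |
| $(3,13,10)$ | $(2,13,4)$ | $(2,10,7)$ | $12,\ 15$ |
| $(4,17,13)$ | $(3,17,8)$ | $(3,13,10)$ | $12,\ 15$ |
| $(5,17,17)$ | $(4,17,13)$ | $(4,17,13)$ | $16,\ 12$ |

The filter $(3,17,8)$ is a sweep of $(2,8,8)$, whose last round costs $O(K_4N)$. Every composition has exponents at most $16/17$. ∎

### A.4 Proof from Section 4.3

*Proof of Lemma 4.5.* Consider a $j$-heavy point $p\in X_j$. By Lemma 4.1, each split isolates it with probability at least $1/2$. It then avoids all samples of its filter with probability at least $1-31/64$. Given $X_j$, these events are independent across splits, so w.h.p. both occur for some split. By (F3) and a union bound, w.h.p. every $T_j$ contains all $j$-heavy points of $X_j$. Also, $X_J$ is empty except with probability $n^{-2}$.

*Discretizing the centers.* Apply Theorem 2.2 with $(1+\epsilon')^z=1+\epsilon/10$. For a center set $C$, define
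$$h_C(p):=\frac{\mathrm{dist}(f(p),f(C))^z}{\mathrm{cost}_z(C,P)}\in[0,2].$$
Let $v_C$ be $h_C$ rounded down to multiples of $n^{-6}$.

For one center $c\in\mathbb R^{d'}$ and a normalizer $\Lambda>0$, consider the rounded values of $\min(2,\|f(p)-c\|^z/\Lambda)$. They are determined by the signs of
$$\|f(p)-c\|^2-(an^{-6})^{2/z}\Lambda^{2/z},\qquad p\in P,\quad a\in\{0,\dots,2n^6\}.$$
These $O(n^7)$ expressions are affine in $(c,\|c\|^2,\Lambda^{2/z})\in\mathbb R^{d'+2}$, so they have $n^{O(d')}$ sign patterns. Each $v_C$ is a coordinatewise minimum of at most $k$ such rounded vectors. Hence there are $\exp(O(k\epsilon^{-2}\log^2n))$ distinct vectors $v_C$.

*Halving.* Fix one such vector $v$. Let $R_0:=P$ and $R_{j+1}:=(R_j\setminus T_j)\cap X_{j+1}$, and put
$$M_j:=\sum_{i<j}2^i\sum_{p\in R_i\cap T_i}v(p)+2^j\sum_{p\in R_j}v(p).$$
The sets $X_0,T_0,\dots,X_j,T_j$ are independent of the coins that select $X_{j+1}$ from $X_j$. Conditioned on these sets,
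$$M_{j+1}-M_j=\sum_{p\in R_j\setminus T_j}\xi_p\,2^jv(p),$$
where the $\xi_p$ are independent uniform signs.

Suppose $T_j$ contains all $j$-heavy points of $X_j$, and $M_j\le3$. Then each coefficient is at most $2\theta$, and their squares sum to at most $6\theta$. By Hoeffding's inequality,
$$\Pr\big[|M_{j+1}-M_j|>\epsilon/(10J)\big]\le2\exp\big(-\epsilon^2/(1200J^2\theta)\big).$$
For large $C_0$, this allows a union bound over all $v$ and $j$. Since $M_0\in1\pm\epsilon/10$, induction on $j$ gives $M_J\in1\pm\epsilon/5$ for every $v$, w.h.p.

When $X_J$ is empty, $M_J$ is the weighted sum of $v$ over $S$. The total weight of $S$ is at most $2n^4$, so undoing the rounding adds at most $2n^{-2}\le\epsilon/10$. Undoing $f$ changes the sum by a factor of at most $1+\epsilon/10$. Hence $\mathrm{cost}_z(C,S)\in(1\pm\epsilon)\,\mathrm{cost}_z(C,P)$ for all $C$. ∎

### A.5 Proofs from Section 5

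*Proof of Lemma 5.1.* A coreset is nonempty, so assume there are at least two clusters and that $S$ misses one. Let $C$ contain one point of every cluster, and let $C'$ omit the point of the missed cluster. Then $\mathrm{cost}_z(C,S)=\mathrm{cost}_z(C',S)$. However, $\mathrm{cost}_z(C,P)\le n\eta^z\le1/4$ and $\mathrm{cost}_z(C',P)\ge1$. The common value would be both at most $3/8$ and at least $1/2$. ∎

*Proof of Lemma 5.2.* The case $s=0$ is trivial, since $b_0=1$. For $s\ge1$, form a binary tree of pairs with root $(s,1)$. A pair $(i,x)$ with $i\ge2$ has children $(i-1,x)$ and $(i-1,y_i(x))$. The required thresholds are the numbers $n^{-y_i(x)}$, over the at most seven pairs.

Call $g_i(x)$ the *gap* of the pair $(i,x)$. A pair with gap $g$ has children with gaps $g+\beta/3$ and $\beta/3-g/2$. If the root has gap $\gamma\in[0,\beta/4]$, its grandchildren have gaps
$$\gamma+2\beta/3,\qquad\beta/6-\gamma/2,\qquad2\beta/3-\gamma/2,\qquad\beta/6+\gamma/4.$$
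Thus every non-root gap is at least $\beta/24\ge1/24$. It follows that every pair has $0\le y_i(x)\le x\le1$ and $y_i(x)\le y_s(1)$. Also, the number of distance queries is at most $cn^{g_i(x)}$ for every pair.

Define
$$Z(i,x,\sigma):=\big|\{p:u(p)\le\sigma,\ b_i(p)<n^{-y_i(x)}\}\big|,$$
and note that $Z(0,x,\sigma)=0$. Let $G_i$ be the event that $Z(i',x,n^{-x})=0$ for all pairs $(i',x)$ with $i'\le i$. We prove by induction on $i$ that, for every pair $(i,x)$ and every $\sigma>0$,
$$\mathbb E\big[Z(i,x,\sigma)\,\mathbf 1_{G_{i-1}}\big]\le6ic\,\sigma n^x.\tag{3}$$

Let $y:=y_i(x)$, and recall that $y\ge y_{i-1}(x)$. A point $p$ counted by $Z(i,x,\sigma)$ falls into one of three cases.

*Case 1: $b_{i-1}(p)<n^{-y_{i-1}(x)}$.* Then $p$ is counted by $Z(i-1,x,\sigma)$. By induction, these points contribute at most $6(i-1)c\sigma n^x$.

*Case 2: $b_{i-1}(p)\ge n^{-y_{i-1}(x)}$, and a comparison of round $i$ lowers $b(p)$ below $n^{-y}$.* All points of that comparison have $u\le n^{-y}$. Indeed, $n^{-y}$ is a threshold, so otherwise the lowest level $j$ would satisfy $\tau_{j+1}\ge n^{-y}$. The comparison would then reveal no bound below $n^{-y}$.

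For each comparison of round $i$ and each of its points $p$, designate two other points of the comparison. On $G_{i-1}$ we have $Z(i-1,y,n^{-y})=0$. So in the present case both designated points have $b_{i-1}\ge n^{-y_{i-1}(y)}$.

The comparisons of round $i$, and the three conditions on $b_{i-1}$, are determined by the history before that round. When the conditions hold, (2) bounds the probability that $u(p)\le\sigma$ and both designated points have $u\le n^{-y}$ by
$$\sigma n^{y_{i-1}(x)}\cdot n^{-2g_{i-1}(y)}=\sigma n^{x-\beta},$$
where the equality is (1). There are at most $4cn^\beta$ choices of a comparison and a point in it. These points contribute at most $4c\sigma n^x$.

*Case 3: a distance query of round $i$ first lowers $b(p)$ below $n^{-y}$.* Reveal the answers to these queries one at a time. By (2), an endpoint whose current bound is at least $n^{-y}$ has $u\le\sigma$ with probability at most $\sigma n^y$. There are at most $2cn^{x-y}$ endpoints, so these points contribute at most $2c\sigma n^x$.

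Summing the three cases proves (3). Now apply Markov's inequality with $\sigma=n^{-x}$ to the non-root pairs. At most four have $i=1$ and at most two have $i=2$, so $G_{s-1}$ fails with probability at most $48c$. At the root, $\sigma=M/n$ gives $\Pr[Z(s,1,M/n)>0\text{ and }G_{s-1}]\le18cM$. The total is at most $66cM$. ∎
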